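# The Breakdown Value of Deepest Regression: General Limit, Sharp Rate and Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Aelst, Rousseeuw, Hubert and Struyf [13] proved that the addition breakdown value of the deepest regression (DR) tends almost surely to 1/3, provided the dimension $p$ is fixed and the data have a positive density and a linear conditional median. We show that the breakdown value converges for every distribution whose regressors give probability zero to each hyperplane, with no assumption on the response. The limit is given by a variational formula, and every value in $[1/(p+1),1/3]$ occurs. The error is $O(\sqrt{p/n})$ with high probability, with an absolute constant. For $p\ge3$ we obtain the limit law of the deviation from 1/3 and a law of the iterated logarithm, under the linear median model with a smoothness and an identifiability condition. We verify both conditions for gaussian regressors and independent errors with a bounded, continuous, positive density. Finally, the order $\sqrt{p/n}$ is attained at gaussian data when $p$ and $n/p$ exceed an absolute constant.

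## 1 Introduction

Let $Z_n=\{(x_i,y_i);\ i=1,\dots,n\}$ be a dataset with $x_i\in\mathbb R^{p-1}$, $y_i\in\mathbb R$ and $n\ge p\ge2$. We write $w=(x,1)\in\mathbb R^p$, so a fit $\theta\in\mathbb R^p$ has the graph $y=\theta\cdot w$. The $x_i$ are in *general position* if any $p$ of the $w_i$ are linearly independent. Tilting $\theta$ in a direction $u\ne0$ until it is vertical sweeps out the *wedge*
$$A_{\theta,u}=\{(x,y):\ (y-\theta\cdot w)(u\cdot w)\ge0\}.\tag{1}$$
We identify a dataset with its counting measure. The regression depth of Rousseeuw and Hubert [10] can then be written as follows.

**Definition 1.** The regression depth of a fit $\theta$ relative to a finite measure $M$ on $\mathbb R^p$ is
$$\operatorname{rdepth}(\theta,M)=\inf_{u\ne0}M(A_{\theta,u}).\tag{2}$$

For a dataset one usually requires $u\cdot w_i\ne0$ for all $i$. This gives the same value, because a small perturbation of $u$ brings no new observation into the wedge.

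The deepest regression maximizes (2). Let $\mathcal H$ be the model of all distributions with a strictly positive density for which $\operatorname{med}(y|x)=\tilde\theta\cdot w$ for some $\tilde\theta$. Van Aelst, Rousseeuw, Hubert and Struyf [13, Theorem 1] proved that, for samples from $H\in\mathcal H$, the breakdown value of the deepest regression converges almost surely to 1/3. Their theorem does not say whether a limit exists outside the model, how fast it is approached, or how large $n$ must be in relation to $p$.

In Section 2 we prove convergence whenever the regressors give no mass to hyperplanes, with an error bound that is uniform in the distribution and explicit in $p$. Section 3 determines the second-order term for $p\ge 3$ within $\mathcal H$, under two regularity conditions. Section 4 shows that gaussian data attain the error bound of Section 2. The proofs are collected in the Appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

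## 2 Definition and limit of the breakdown value

**Definition 2.** The deepest regression $DR(Z_n)$ is the average of the fits of maximal depth that are determined by $p$ observations. Let $m_n$ be the smallest $m$ for which $DR(Z_n+Q)$ is unbounded as $Q$ ranges over all datasets of $m$ points. The addition breakdown value is $\varepsilon_n^*=m_n/(n+m_n)$.

Let $k_n$ be the maximal depth relative to $Z_n$. For $x_i$ in general position it is shown in [13, Lemma 2 and proof of Theorem 1] that
$$m_n\ge k_n-p+1\qquad\text{and}\qquad m_n\ge (n-p^2+1)/p.\tag{3}$$
The second bound rests on the inequality $k_n\ge n/(p+1)$ of Amenta et al. [1] and Mizera [9]. Van Aelst and Rousseeuw [12] obtained the value 1/3 for the DR functional at symmetric populations. For Tukey's median, the limit 1/3 was derived under symmetry by Donoho and Gasko [4] and by Liu, Luo and Zuo [8].

Zuo [15] states that the first bound in (3) is an equality. We do not use this, and it cannot hold for all datasets: points on a convex curve in the plane have $k_n\approx n/3$ by [10, Theorem 2], whereas the second bound gives $m_n\ge(n-3)/2$. A different description of the limit is therefore needed.

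Suppose that mass $\mu$ is added on the graph of a remote fit $\xi$, which gives $\xi$ depth at least $\mu$. The next quantity measures by how much the bounded fits can still exceed $\mu$.

**Definition 3.** For a distribution $H$ on $\mathbb R^p$ and $\mu\ge0$, put
$$\psi(\mu,H)=\sup_{R>0}\ \liminf_{|\xi|\to\infty}\ \inf_Q\ \sup_{|\theta|\le R}\ \operatorname{rdepth}(\theta,H+Q)-\mu,\tag{4}$$
where $Q$ ranges over the measures of mass $\mu$ on the graph of $\xi$. Define
$$\lambda(H)=\inf\{\mu\ge0:\psi(\mu,H)\le0\},\qquad \varepsilon^*(H)=\frac{\lambda(H)}{1+\lambda(H)}.\tag{5}$$

Let $H_n=Z_n/n$ be the empirical distribution, and let $\|M-M'\|$ be the supremum of $|M(A)-M'(A)|$ over all wedges. Our only assumption concerns the regressors:
$$H(u\cdot w=0)=0\quad\text{for all }u\ne0.\tag{G}$$
Under (G) the $x_i$ of a sample are almost surely in general position.

**Theorem 1.** *Let $H$ be a distribution on $\mathbb R^p$ $(p\ge2)$ satisfying (G). For every dataset $Z_n$ with the $x_i$ in general position,*
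$$|\varepsilon_n^*-\varepsilon^*(H)|\le2\|H_n-H\|+C\sqrt{p/n}.\tag{6}$$
*If $Z_n$ is a sample from $H$, then for all $s>0$*
$$P\Big(|\varepsilon_n^*-\varepsilon^*(H)|>C\sqrt{(p+s)/n}\Big)\le e^{-s},\tag{7}$$
*and $\varepsilon_n^*\to\varepsilon^*(H)$ almost surely.*

The response may be discrete, and its conditional median may be any function of $x$. Since (6) is deterministic, it also applies to fixed designs and to dependent observations. The limit has the following properties, where $D(H)=\sup_\theta\operatorname{rdepth}(\theta,H)$.

**Proposition 1.** *Let $H$ and $H'$ satisfy (G).*

*(a) $|\varepsilon^*(H)-\varepsilon^*(H')|\le2\|H-H'\|$.*

*(b) $\max\{D(H),1/p\}\le\lambda(H)\le2D(H)$.*

*(c) If $H$ gives no mass to any hyperplane of $\mathbb R^p$, then $\varepsilon^*(H)\le1/3$, with equality when the conditional median is linear. Among the distributions that give no mass to hyperplanes, $\varepsilon^*$ takes every value in $[1/(p+1),1/3]$.*

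Theorem 1 and part (c) contain the theorem of [13]. They also show that its conclusion persists when $H\in\mathcal H$ and $p$ vary with $n$, as long as $p/n\to0$.

## 3 Limit law under the model

For $H\in\mathcal H$ and $p=2$, the bounds in [13] already give $\varepsilon_n^*=1/3+O(1/n)$. We now fix $p\ge3$ and impose two conditions.

**(D)** $H\in\mathcal H$, and the error $e=y-\tilde\theta\cdot w$ has a conditional density $f(\cdot|x)$ that is continuous and positive at $0$, with $E[\,|w|\sup_ef(e|x)]<\infty$.

**(I)** For each $x_0$ in a dense subset of $\mathbb R^{p-1}$ there is a $c_0>0$ such that, with $w_0=(x_0,1)$,
$$\max_{|u|=1,\ u\cdot w_0=0}\big|H(A_{\theta,u})-\tfrac12\big|\ge c_0\min\{|\theta-\tilde\theta|,1\}\quad\text{for all }\theta.$$

Condition (I) says that tilting around hyperplanes through $x_0$ suffices to identify $\tilde\theta$. It holds in the usual setting.

**Proposition 2.** *Let $p\ge3$ and let $x$ be nondegenerate gaussian. Let $e$ be independent of $x$, with median zero and a bounded, continuous, strictly positive density. Then (D) and (I) hold.*

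Let $S$ be the unit sphere of $\mathbb R^p$, and put
$$d(u)=E[f(0|x)\operatorname{sign}(u\cdot w)\,w].$$
Let $W$ be the continuous centered gaussian process on $S$ with covariance $\frac14E[\operatorname{sign}(u\cdot w)\operatorname{sign}(v\cdot w)]$. These objects appear in the asymptotic distribution of the estimator itself, obtained by Bai and He [2].

Call a probability measure $\nu$ on $S$ *balanced* if $\int d(u)\,\nu(du)=0$. Let $\mathcal N$ be the compact set of balanced measures that are carried by some closed hemisphere. For continuous $g$ on $S$ define
$$\Lambda(g)=\max_{\nu\in\mathcal N}\int g\,d\nu,\qquad \sigma^2=\max_{\nu\in\mathcal N}\operatorname{Var}\int W\,d\nu.\tag{8}$$

**Theorem 2.** *Let $Z_n$ be a sample from a distribution $H$ on $\mathbb R^p$ $(p\ge3)$ satisfying (D) and (I). Then*
$$\sqrt n\,\big(\tfrac13-\varepsilon_n^*\big)\ \xrightarrow{\ d\ }\ \tfrac49\Lambda(W),\tag{9}$$
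*and $\Lambda(W)>0$ almost surely. Moreover $\sigma>0$, and almost surely*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,\big(\tfrac13-\varepsilon_n^*\big)=\tfrac49\sigma,\tag{10}$$
*while the corresponding lower limit is $0$.*

The limit law is thus not gaussian, and the breakdown value is below 1/3 with probability tending to one. Formula (10) gives the exact speed of the almost sure convergence in [13].

The hemispheres in (8) arise because a remote cluster of identical outliers avoids the wedges of a bounded fit in one hemisphere of directions. A fixed point argument shows that, to this order, no other contamination is more harmful.

We know of no earlier limit law for the breakdown value of DR. Ke and Avella Medina [6] prove asymptotic normality of a different quantity, the threshold breakdown point of M-estimators. We leave open what happens when (I) fails.

## 4 Dependence on the dimension

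Theorem 2 shows that the power of $n$ in (7) cannot be improved. The same is true of the power of $p$.

**Theorem 3.** *Let $Z_n$ be a sample from the standard gaussian distribution on $\mathbb R^p$, where $C\le p\le n/C$. With probability at least $1-Ce^{-cp}$,*
$$c\sqrt{p/n}\ \le\ \tfrac13-\varepsilon_n^*\ \le\ C\sqrt{p/n}.\tag{11}$$

By equivariance this holds for any nondegenerate gaussian distribution. The loss in breakdown value therefore has the same order as the estimation error of DR found by Gao [5].

## Appendix

We use the following standard results. The wedges, and the differences of two wedges, form Vapnik–Chervonenkis classes of dimension at most $Cp$, since each is built from a bounded number of halfspaces.

**(E1)** If $G_k$ is the empirical distribution of $k$ independent draws from any distribution $G$, then $P(\|G_k-G\|>C\sqrt{(p+s)/k})\le e^{-s}$. See [3, Section 3].

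**(E2)** Put $\ell=(p/n)\log(en/p)$. With probability at least $1-e^{-p}$, every difference $B$ of two wedges satisfies $|H_n(B)-H(B)|\le C(\sqrt{H(B)\ell}+\ell)$. See [3, Section 5].

**(E3)** As a process indexed by the wedges, $\sqrt n(H-H_n)$ converges weakly in the supremum norm to an $H$-Brownian bridge, whose paths are uniformly continuous for the pseudometric $H(A\triangle B)$ [14, Chapters 2.5–2.6]. Almost surely, $\sqrt{n/(2\log\log n)}\,(H-H_n)$ is relatively compact, and its limit points are exactly the functions $A\mapsto\int_A\chi\,dH$ with $\int\chi\,dH=0$ and $\int\chi^2dH\le1$ [7].

**(E4)** Let $v^1,\dots,v^N\in\{-1,1\}^n$ differ pairwise in at least $n/8$ coordinates, and let $s_1,\dots,s_n$ be independent symmetric signs. Then $E\max_j\sum_is_iv_i^j\ge c\sqrt{n\log N}$. This is the Sudakov minoration for Bernoulli processes [11, Chapter 5].

The number $m_n$ is a semialgebraic function of the data, so it is measurable. Apart from this, we only use that $DR$ is an equivariant convex combination of deepest fits. We write $\Phi$ and $\phi$ for the standard gaussian distribution function and density.

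### Proof of Theorem 1

We need four lemmas. In the first three, $Z_n$ is a fixed dataset with the $x_i$ in general position. Lemma 1 refines [13, Lemma 1].

**Lemma 1.** *There are $\rho\in(0,1)$ and $R_0$ such that $Z_n(A_{\theta,u})\le p-1$ whenever $|\theta|\ge R_0$ and $\big|u-\theta/|\theta|\big|\le\rho$.*

*Proof.* By general position and compactness, there is a $\rho\in(0,1)$ such that for each $a\in S$ at most $p-1$ indices satisfy $|a\cdot w_i|\le2\rho|w_i|$. Take $a=\theta/|\theta|$. For every other index, $u\cdot w_i$ has the sign of $a\cdot w_i$. The residual has the opposite sign as soon as $2\rho|\theta|>\max_i|y_i|$. ∎

The next lemma rules out that remote deepest fits cancel in the average.

**Lemma 2.** *Suppose that for every $R$ there are a fit $\xi$ with $|\xi|\ge R$ and a dataset $Q$ of $k$ points on its graph such that $\operatorname{rdepth}(\theta,Z_n+Q)<k$ for all $|\theta|\le R$. Then $m_n\le k+p$.*

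*Proof.* Take $R\ge R_0$. Among the origin and the coordinate vectors of $\mathbb R^{p-1}$ there is an $x_0$ for which $y_0=\xi\cdot w_0$ satisfies $|y_0|\ge c_pR$, where $c_p>0$ depends only on $p$. Add $p$ copies of $(x_0,y_0)$ to $Z_n+Q$. Now $\xi$ has depth at least $k+p$, so every deepest fit $\theta$ has $|\theta|>R$.

Let $\theta$ be a deepest fit and let $|u-\theta/|\theta||\le\rho$. The wedge $A_{\theta,u}$ contains $(x_0,y_0)$, since otherwise it would hold at most $p-1+k$ points by Lemma 1. Put $s=\operatorname{sign}y_0$. Either $s\,\theta\cdot w_0\ge|y_0|$, or else $s\,u\cdot w_0\ge0$ for all these $u$. In the second case $s\,\theta\cdot w_0\ge\rho|\theta||w_0|\ge\rho R$.

Hence all deepest fits lie in the halfspace $s\,\theta\cdot w_0\ge\min\{c_p,\rho\}R$, and so does $DR$. Since $|w_0|\le\sqrt2$, letting $R\to\infty$ gives breakdown. ∎

Conversely, any successful contamination can be replaced by one that lies on a single graph.

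**Lemma 3.** *There is an integer $k$ with $0\le k\le m_n$ and $n\,\psi(k/n,H_n)\le p-1+(m_n-k)/2$.*

*Proof.* Put $m=m_n$. There are datasets $Q_j=\{(x_{ij},y_{ij});\ i\le m\}$ and deepest fits $\xi_j$ of $Z_n+Q_j$ with $|\xi_j|\to\infty$. Along a subsequence, $\xi_j/|\xi_j|\to a$, $w_{ij}/|w_{ij}|\to b_i$, and $s_i=\operatorname{sign}(y_{ij}-\xi_j\cdot w_{ij})\in\{-1,0,1\}$ does not depend on $j$. Put
$$I_0=\{i:s_i=0\},\qquad I_1=\{i:s_i\,a\cdot b_i>0\},\qquad I_2=\{i:s_i\ne0,\ a\cdot b_i=0\},$$
and $k=\#I_0+\#I_1$.

Choose a sufficiently small vector $v$ with $v\cdot b_i\ne0$ for all $i$, and consider the two wedges $A_{\xi_j,a\pm v}$ for large $j$. Each contains at most $p-1$ original points, by Lemma 1. A point of $I_2$ lies in exactly one of them. An added point outside $I_0\cup I_1\cup I_2$ lies in neither. Therefore
$$\operatorname{rdepth}(\xi_j,Z_n+Q_j)\le p-1+k+(m-k)/2.\tag{12}$$

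Form $Q_j'$ by keeping the points of $I_0$, moving those of $I_1$ vertically onto the graph of $\xi_j$, and deleting the rest. Fix $R$. For large $j$, all $|\theta|\le R$ and $i\in I_1$, the number $(\xi_j-\theta)\cdot w_{ij}$ has sign $s_i$. The residual of point $i$ relative to $\theta$ thus has sign $s_i$ both before and after the move. It follows that
$$\operatorname{rdepth}(\theta,Z_n+Q_j')\le\operatorname{rdepth}(\theta,Z_n+Q_j)\le\operatorname{rdepth}(\xi_j,Z_n+Q_j).$$
Now use $Q_j'/n$ in (4) and apply (12). ∎

The central step is that $\psi$ decreases at least at rate 1/2. This makes its zero stable under perturbations of $H$.

**Lemma 4.** *If $H$ satisfies (G), then $\psi(\mu+\eta,H)\le\psi(\mu,H)-\eta/2$ for all $\mu,\eta\ge0$.*

*Proof.* Fix $R$, an angle $\alpha\in(0,\pi/2)$, and $\kappa>0$. Choose $\xi_j$ with $|\xi_j|\to\infty$ and $\xi_j/|\xi_j|\to a$, and measures $Q_j$ of mass $\mu$ on their graphs, such that
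$$\limsup_j\ \sup_{|\theta|\le R}\operatorname{rdepth}(\theta,H+Q_j)\le\mu+\psi(\mu,H).$$
Let $V=Y+\kappa a$, with $Y$ standard gaussian in $a^\perp$. The last coordinate of $V$ is almost surely nonzero. Let $\Gamma_j$ be the distribution of the point on the graph of $\xi_j$ whose $w$ is proportional to $V$.

Let $|\theta|\le R$ and $b=(\xi_j-\theta)/|\xi_j-\theta|$. Then $b\to a$ uniformly in $\theta$. A point on the graph of $\xi_j$ belongs to $A_{\theta,u}$ exactly when $(b\cdot w)(u\cdot w)\ge0$.

Take $u\in S$ attaining $\operatorname{rdepth}(\theta,H+Q_j)$ to within $1/j$. If the angle between $u$ and $b$ is at least $\alpha$, put $u'=u$. Otherwise obtain $u'$ by rotating $u$ away from $b$, in a plane containing both, until the angle equals $\alpha$. We bound the mass of $A_{\theta,u'}$ under the three measures.

First, $Q_j(A_{\theta,u'})\le Q_j(A_{\theta,u})$. Indeed, if $u=b$ then $A_{\theta,u}$ contains the whole graph. Otherwise $u'$ is a positive multiple of $u-sb$ for some $s\ge0$, and $(b\cdot w)((u-sb)\cdot w)\le(b\cdot w)(u\cdot w)$.

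Second, $|u-u'|\le\alpha$ gives $H(A_{\theta,u'})\le H(A_{\theta,u})+\omega(\alpha)$, where
$$\omega(\alpha)=\sup_{v\in S}H(|v\cdot w|\le\alpha|w|).$$
By (G) and compactness of $S$, $\omega(\alpha)\to0$ as $\alpha\to0$.

Third, for large $j$ the angle between $u'$ and $a$ is at least $\alpha/2$. Hence, uniformly in $\theta$,
$$\Gamma_j(A_{\theta,u'})\le P(b\cdot V\le0)+P(u'\cdot V\ge0)\le o(1)+\Phi(\kappa\cot(\alpha/2)).$$

Together these give
$$\limsup_j\ \sup_{|\theta|\le R}\operatorname{rdepth}(\theta,H+Q_j+\eta\Gamma_j)\le\mu+\psi(\mu,H)+\omega(\alpha)+\eta\,\Phi(\kappa\cot(\alpha/2)).$$
The measure $Q_j+\eta\Gamma_j$ is admissible in (4) for the mass $\mu+\eta$. Let $\kappa\to0$ and then $\alpha\to0$, take the supremum over $R$, and subtract $\mu+\eta$. ∎

*Proof of Theorem 1.* Write $\lambda=\lambda(H)$ and $\Delta=\|H_n-H\|$. Lemma 4 implies
$$\lambda\le\mu+2\max\{\psi(\mu,H),0\}\quad\text{for }\mu\ge0,\tag{13}$$
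$$\psi(\mu,H)\le-(\mu-\lambda)/2\quad\text{for }\mu>\lambda.\tag{14}$$
Since $\psi(0,H)=D(H)$, we get $\lambda\le2D(H)\le2$. It is also immediate from (4) that
$$|\psi(\mu,H)-\psi(\mu,H')|\le\|H-H'\|\tag{15}$$
for any two distributions. Combining (13), (15) and Lemma 3 yields
$$n\lambda\le m_n+2(p-1)+2n\Delta.\tag{16}$$

For the opposite bound put $k=\lceil n\lambda+2n\Delta+C_1\sqrt{pn}\,\rceil$, so that $k\le(5+C_1)n$. Fix $R$. By (14) there are a fit $\xi$ with $|\xi|\ge R$ and a measure $Q$ of mass $k/n$ on its graph such that
$$n\operatorname{rdepth}(\theta,H+Q)\le k-(k-n\lambda)/2+1\quad\text{for }|\theta|\le R.$$
Applying (E1) to $nQ/k$ gives a dataset $Q'$ of $k$ points on the same graph with $\|Q'-nQ\|\le C\sqrt{pk}$. For $|\theta|\le R$ we obtain
$$\operatorname{rdepth}(\theta,Z_n+Q')\le k-\tfrac12C_1\sqrt{pn}+1+C\sqrt{(5+C_1)pn}.$$
This is less than $k$ when $C_1$ is a large enough absolute constant, so $m_n\le k+p$ by Lemma 2.

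With (16) we have $|m_n/n-\lambda|\le2\Delta+C\sqrt{p/n}$. The map $\mu\mapsto\mu/(1+\mu)$ is 1-Lipschitz on $[0,\infty)$, which proves (6). Then (E1) gives (7). Almost sure convergence follows from the Borel–Cantelli lemma with $s=2\log n$. ∎

### Proof of Proposition 1

For $a\in S$ put
$$S_a=\{u\in S:u\cdot a\le0\},\qquad N_a=\max_\theta\min_{u\in S_a}Z_n(A_{\theta,u}).$$
The next lemma uses a cluster of identical outliers, as in [4] and [13]. It is a regression counterpart of the projection bound in [8, Lemma 4].

**Lemma 5.** *If the $x_i$ are in general position, then $m_n\le N_a+p+1$ for all $a\in S$.*

*Proof.* The fits produce finitely many patterns of residual signs. For each pattern choose a minimizing $u\in S_a$, and perturb it so that $u\cdot a<0$. This does not increase the count. Next perturb $a$, keeping these finitely many inequalities, so that $a=sw_0$ for some $x_0$ and some $s\ne0$.

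Add $k=N_a+1$ copies of $(x_0,y_0)$, where $N_a$ refers to the original $a$. Given $R$, take $sy_0$ large. Then $(y_0-\theta\cdot w_0)(u\cdot w_0)<0$ for every $|\theta|\le R$ and the direction $u$ chosen for it. All these fits therefore have depth less than $k$. Apply Lemma 2 with $\xi=(0,\dots,0,y_0)$. ∎

*Proof of Proposition 1.* For $\mu>\lambda(H')$, (14) and (15) give $\psi(\mu,H)\le\|H-H'\|$. Part (a) follows from (13) and symmetry. The upper bound in (b) was shown above. The lower bounds follow by letting $n\to\infty$ in (3).

In the same way, Lemma 5 gives
$$\lambda(H)\le\sup_\theta\inf_{u\in S_a}H(A_{\theta,u}).\tag{17}$$
If no hyperplane has mass, then $H(A_{\theta,u})+H(A_{\theta,-u})=1$. Taking $u\perp a$ shows that $\lambda(H)\le1/2$. A linear conditional median has depth at least 1/2, so in that case equality follows from (b).

For the lowest value we use the moment curve, as in [10]. Let $H_0$ be the distribution of $x=(t,\dots,t^{p-1})$, $y=t^p$, with $t$ uniform on $[0,1]$. Let $a$ be the coordinate vector belonging to $t^{p-1}$. The residual of any fit is a monic polynomial of degree $p$. Almost everywhere on $[0,1]$ it has the sign of $\prod_{j=1}^p(t-t_j)$ for some $0=t_0\le t_1\le\dots\le t_p\le1$. Define $u_0,\dots,u_{p-1}$ by
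$$u_k\cdot w=-\prod_{1\le j\le p,\ j\ne k,k+1}(t-t_j).$$
Then $u_k\cdot a\le0$ and $H_0(A_{\theta,u_k})=t_{k+1}-t_k$. One of these $p$ lengths is at most $1/p$, so $\lambda(H_0)=1/p$ by (17) and (b). By (a), the mixtures of $H_0$ with the standard gaussian distribution yield all values of $\varepsilon^*$ between $1/(p+1)$ and 1/3. ∎

### Proof of Proposition 2

Condition (D) is clear. By a linear change of parameters we may assume that $x$ is standard gaussian and $\tilde\theta=0$. We prove the inequality in (I) for every $x_0\ne0$. Let $F$ be the distribution function of $e$, and $G=2F-1$. Then
$$1-2H(A_{\theta,u})=E[G(\theta\cdot w)\operatorname{sign}(u\cdot w)].$$

Suppose the inequality fails for every $c_0$. Then there are $\theta_j\ne0$ for which this expectation is $o(\min\{|\theta_j|,1\})$ for all $u\perp w_0$. Along a subsequence, either $\theta_j$ has a nonzero limit, or $\theta_j/|\theta_j|$ converges while $|\theta_j|$ tends to $0$ or to $\infty$. By dominated convergence there is $(\beta,\alpha)\ne0$ with
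$$E[\Psi(\beta\cdot x+\alpha)\operatorname{sign}(v\cdot(x-x_0))]=0\quad\text{for all }v\ne0,\tag{18}$$
where $\Psi$ is $G$, the identity or the sign function, respectively.

Suppose that the component $v$ of $\beta$ orthogonal to $x_0$ is nonzero. Then $X=v\cdot x$ is independent of $X'=(\beta-v)\cdot x+\alpha$. The left side of (18) equals $\frac12E[\Psi(X'+|X|)-\Psi(X'-|X|)]$, which is positive. So $\beta$ must be a multiple of $x_0$. After a rotation, $x_0=(s,0,\dots,0)$ with $s>0$, and $\beta=(b,0,\dots,0)$.

Since $p\ge3$ we can take $v=(k,1,0,\dots,0)$ in (18). With $\gamma(z)=\Psi(b(s+z)+\alpha)\phi(s+z)$ this gives $\int\gamma(z)(2\Phi(kz)-1)\,dz=0$ for all $k$. Differentiating in $k$,
$$\int_0^\infty(\gamma(z)-\gamma(-z))\,z\,e^{-k^2z^2/2}\,dz=0\quad\text{for all }k.$$
By uniqueness of the Laplace transform, $\gamma(z)=\gamma(-z)$ almost everywhere. If $b\ne0$, the two sides have opposite signs for large $z$. If $b=0$, then $\Psi(\alpha)\ne0$, while $\phi(s+z)\ne\phi(s-z)$ for $z\neq0$. Both cases are impossible. ∎

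### Proof of Theorem 2

By regression equivariance we take $\tilde\theta=0$. The function $h(u)=E[f(0|x)\,|u\cdot w|]$ is a norm. Away from $0$ it has the continuous, odd gradient $d$, and $u\cdot d(u)=h(u)$. We use two further properties.

(i) If $u$ and $t$ are linearly independent, then $s\mapsto h(u+st)$ is strictly convex. Indeed, $x$ has a positive density, so two independent linear forms in $w$ have opposite signs with positive probability.

(ii) Every $z\in\mathbb R^p$ can be written as $z=\kappa\,d(v)$ with $v\in S$ and $0\le\kappa\le|z|/\min_Sh$. This is the Lagrange condition for maximizing $z\cdot v$ subject to $h(v)=1$, followed by rescaling $v$.

For continuous $g$ on $S$ put
$$\Lambda_a(g)=\inf_{t\in\mathbb R^p}\max_{u\in S_a}\{g(u)+t\cdot d(u)\}.$$
By the minimax theorem, $\Lambda_a(g)$ is the maximum of $\int g\,d\nu$ over the balanced $\nu$ on $S_a$. Hence $\Lambda(g)=\max_a\Lambda_a(g)$.

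**Lemma 6.** *If $S'$ is dense in $S$ and $S'=-S'$, then $\sup_{a\in S'}\Lambda_a(g)=\Lambda(g)$.*

*Proof.* Let $\nu$ attain $\Lambda(g)$ and be carried by $S_a$. Take $a_j\in S'$ with $a_j\to a$.

Suppose first that $\nu$ is carried by the equator $S\cap a^\perp$. Rotations tending to the identity turn $\nu$ into measures $\nu_j$ on $S\cap a_j^\perp$. By (ii), $-\int d(u)\,\nu_j(du)=\kappa_jd(v_j)$ with $\kappa_j\to0$. The measure $(\nu_j+\kappa_j\delta_{v_j})/(1+\kappa_j)$ is balanced, is carried by $S_{a_j}$ or by $S_{-a_j}$, and tends to $\nu$. This settles the first case.

Now suppose that $\nu$ has mass off the equator. We claim that $\max_{u\in S_a}t\cdot d(u)>0$ for all $t\ne0$. Otherwise $t\cdot d\le0$ on $S_a$ for some $t\neq 0$. By oddness $t\cdot d$ vanishes on the equator, and by balance it vanishes at some $u$ off the equator. Since $t\cdot d(t)>0$, we have $t\notin a^\perp$, and $u$ is not a multiple of $t$. Then $s\mapsto h(u+st)$ has a critical point at $0$ and another where the line meets $a^\perp$. This contradicts (i) and proves the claim.

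By compactness there is $\kappa>0$ with $\max_{u\in S_{a_j}}t\cdot d(u)\ge\kappa|t|$ for all $t$ and all large $j$. The infima defining $\Lambda_{a_j}(g)$ and $\Lambda_a(g)$ can thus be restricted to a common ball. Hence $\Lambda_{a_j}(g)\to\Lambda_a(g)=\Lambda(g)$. ∎

The next lemma is deterministic, and it applies equally along subsequences.

**Lemma 7.** *Let $\tau_n\to0$ and $n\tau_n\to\infty$, and let $Z_n$ be datasets with the $x_i$ in general position. Suppose that $(H-H_n)/\tau_n$ converges uniformly on the wedges to a bounded function $\bar g$ that is uniformly continuous for $H(A\triangle B)$. Put $g(u)=\bar g(A_{0,u})$. Then*
$$\tau_n^{-1}\big(\tfrac12-m_n/n\big)\to\Lambda(g).$$

*Proof.* Let $F(\cdot|x)$ be the conditional distribution function of $e$. By (D) and dominated convergence, uniformly in $u$,
$$H(A_{\theta,u})=\tfrac12-E\big[(F(\theta\cdot w|x)-\tfrac12)\operatorname{sign}(u\cdot w)\big]=\tfrac12-\theta\cdot d(u)+o(|\theta|).$$
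Also $\sup_uH(A_{\theta,u}\triangle A_{0,u})\to0$ as $\theta\to0$. Therefore, uniformly in $u\in S$ and in bounded $t$,
$$H_n(A_{\tau_nt,u})=\tfrac12-\tau_n\{g(u)+t\cdot d(u)+o(1)\}.\tag{19}$$

*Upper bound on $m_n$.* Let $a=\pm w_0/|w_0|$ with $x_0$ as in (I), and let $\theta_n$ attain $N_a$. Put $\Delta_n=\|H_n-H\|=O(\tau_n)$. Comparison with $\theta=0$ shows that $H(A_{\theta_n,u})\ge\frac12-2\Delta_n$ for all $u\in S_a$. Applying this to $\pm u$ with $u\perp a$, we obtain from (I) that
$$c_0\min\{|\theta_n|,1\}\le2\Delta_n.\tag{20}$$
So $\theta_n=O(\tau_n)$, and (19) gives $N_a/n\le\frac12-\tau_n(\Lambda_a(g)+o(1))$. Lemmas 5 and 6 now yield
$$\liminf_n\tau_n^{-1}(\tfrac12-m_n/n)\ge\Lambda(g).$$

*Lower bound on $m_n$.* Fix $\gamma>\Lambda(g)$. For each $a\in S$ there is a $t(a)$ with $g+t(a)\cdot d<\gamma$ on $S_a$. The same vector works in a neighborhood of $a$, so we may assume that $t(\cdot)$ takes finitely many values. Let $K$ be their convex hull. Choose $B\ge0$ such that $g+t\cdot d\le\gamma+B$ on $S$ for all $t\in K$.

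Let $Q$ be any dataset of $m=m_n$ points $(x_i',y_i')$, and put $a_i=w_i'/|w_i'|$. For $t\in K$ define
$$T_i(t)=\begin{cases}\{t(a_i)\}&\text{if }y_i'>\tau_nt\cdot w_i',\\ \{t(-a_i)\}&\text{if }y_i'<\tau_nt\cdot w_i',\\ \operatorname{conv}\{t(a_i),t(-a_i)\}&\text{if }y_i'=\tau_nt\cdot w_i'.\end{cases}$$
The map $t\mapsto m^{-1}\sum_iT_i(t)$ has a closed graph, and its values are nonempty convex subsets of $K$. By Kakutani's fixed point theorem there is $t\in K$ with $t=m^{-1}\sum_it_i$ and $t_i\in T_i(t)$.

Fix $u\in S$ and let $q=Q(A_{\tau_nt,u})$. If the $i$th added point is outside this wedge, its residual has a sign $s\ne0$ with $u\cdot(sa_i)<0$. Then $t_i=t(sa_i)$ and $u\in S_{sa_i}$, so $g(u)+t_i\cdot d(u)<\gamma$. Averaging over all $i$ gives $g(u)+t\cdot d(u)\le\gamma+Bq/m$. By (19),
$$(Z_n+Q)(A_{\tau_nt,u})\ge\frac n2-n\tau_n(\gamma+o(1))+q\Big(1-\frac{Bn\tau_n}m\Big),$$
uniformly in $u$ and $Q$. The last term is nonnegative for large $n$, because (3) gives $m\ge n/2-o(n)$.

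Thus every $Z_n+Q$ has maximal depth at least $n/2-n\tau_n(\gamma+o(1))$. By the definition of $m_n$, some $Z_n+Q$ has a deepest fit of norm at least $R_0$. Its depth is at most $m_n+p-1$ by Lemma 1. Hence $\limsup_n\tau_n^{-1}(\frac12-m_n/n)\le\gamma$. Let $\gamma\downarrow\Lambda(g)$. ∎

*Proof of Theorem 2.* The wedges include all halfspaces with a nonvertical boundary, so the values of $H_n$ on them determine the dataset. Almost surely,
$$1_{A_{0,u}}-\tfrac12=\tfrac12\operatorname{sign}(e)\operatorname{sign}(u\cdot w).\tag{21}$$
The Brownian bridge evaluated at $A_{0,u}$ is therefore $W(u)$. By (E3), Lemma 7 with $\tau_n=n^{-1/2}$, and the extended continuous mapping theorem [14, Theorem 1.11.1], $\sqrt n(\frac12-m_n/n)$ converges in distribution to $\Lambda(W)$. The derivative of $\mu/(1+\mu)$ at 1/2 is 4/9, which gives (9).

To prove positivity, take linearly independent $u_1,u_2\in S$. By (ii), $d(u_1)+d(u_2)+\kappa d(u_3)=0$ for some $u_3\in S$ and $\kappa\ge0$. Since $p\ge3$, the three vectors lie in a closed hemisphere. So $\nu=(\delta_{u_1}+\delta_{u_2}+\kappa\delta_{u_3})/(2+\kappa)$ and its reflection both belong to $\mathcal N$. As $W$ is odd, $\Lambda(W)\ge|\int W\,d\nu|$.

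The variable $|\operatorname{sign}(u_1\cdot w)+\operatorname{sign}(u_2\cdot w)|$ takes both values 0 and 2 with positive probability, so it is not almost surely equal to $\kappa$. Hence $\int W\,d\nu$ has positive variance. This shows that $\Lambda(W)>0$ almost surely and that $\sigma>0$.

Finally take $\tau_n=\sqrt{2\log\log n/n}$. By (E3) and Lemma 7, almost surely $(\frac12-m_n/n)/\tau_n$ is bounded, and its limit points are the numbers $\Lambda(g_\chi)$. Here $g_\chi(u)=\int_{A_{0,u}}\chi\,dH$, with $\chi$ as in (E3). For fixed $\nu$, (21) and the Cauchy–Schwarz inequality show that $\max_\chi\int g_\chi\,d\nu$ is the standard deviation of $\int W\,d\nu$. The largest limit point is therefore $\sigma$. The smallest is $0$: the measure $(\delta_u+\delta_{-u})/2\in\mathcal N$ gives $\Lambda(g_\chi)\ge0$, and $\Lambda(0)=0$. Multiplying by 4/9 completes the proof. ∎

### Proof of Theorem 3

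The upper bound follows from (7) with $s=p$ and Proposition 1(c).

For the lower bound take $x_0=(1,0,\dots,0)$ and $a=w_0/|w_0|$. The proof of Proposition 2 shows that the inequality in (I) holds at $x_0$. The constant $c_0$ for $p=3$ works for all $p$. Indeed, a rotation fixing $x_0$ puts the slopes of $\theta$ in the first two coordinates, and we may restrict $u$ to these two coordinates and the intercept.

Let $\theta_n=(\beta_n,\alpha_n)$ attain $N_a$. If $p/n$ is small enough, (20) and (E1) give $|\theta_n|\le r:=C\sqrt{p/n}$ with probability at least $1-e^{-p}$.

Let $\theta=(\beta,\alpha)$ with $|\theta|\le r$, and let $u=(v,0)\in S$. We have $|\Phi(s)-\frac12-\phi(0)s|\le s^2$ and $E(\theta\cdot w)^2=|\theta|^2$. Hence
$$\big|H(A_{\theta,u})-\tfrac12+v\cdot\beta/\pi\big|\le r^2,\qquad H(A_{\theta,u}\triangle A_{0,u})\le r.$$
By (E2), with probability at least $1-2e^{-p}$ all such $u$ satisfy
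$$H_n(A_{\theta_n,u})\le H_n(A_{0,u})-v\cdot\beta_n/\pi+\zeta,\tag{22}$$
where $\zeta=r^2+C(\sqrt{r\ell}+\ell)$. Note that $\zeta=o(\sqrt{p/n})$ as $p/n\to0$.

We remove the term in $\beta_n$ by averaging over three directions. Let $x'$ and $x''$ be disjoint blocks of $q=\lfloor(p-2)/2\rfloor$ coordinates of $x$, neither containing the first coordinate. For a unit vector $b\in\mathbb R^q$ define unit vectors $v_1,v_2,v_3$ by
$$v_k\cdot x=\cos(2\pi k/3)\,b\cdot x'+\sin(2\pi k/3)\,b\cdot x''.$$
Then $(v_k,0)\in S_a$ and $v_1+v_2+v_3=0$. The function $F_b(x)=\sum_k\operatorname{sign}(v_k\cdot x)$ is odd and almost surely equals $\pm1$. Averaging (22) and using (21), we get for all $b$
$$N_a\le\frac n2+\frac16\sum_{i=1}^n\operatorname{sign}(y_i)F_b(x_i)+n\zeta.\tag{23}$$

For large $p$ there are $N=\lceil e^{cp}\rceil$ unit vectors in $\mathbb R^q$ whose pairwise inner products are at most 1/2 in absolute value. For two of them, the standard gaussian pairs $(b\cdot x',b\cdot x'')$ and $(b'\cdot x',b'\cdot x'')$ have cross-covariance $(b\cdot b')I$. Since $F_b$ has mean 0 and variance 1, expansion in Hermite polynomials gives $|E[F_bF_{b'}]|\le1/2$. Thus $P(F_b\ne F_{b'})\ge1/4$.

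By Hoeffding's inequality, the $N$ vectors $(F_b(x_i))_{i\le n}$ differ pairwise in at least $n/8$ coordinates, except with probability $N^2e^{-n/32}\le e^{-p}$. Given the $x_i$, the signs of the $y_i$ are independent and symmetric. By (E4) and the bounded differences inequality,
$$\min_b\sum_{i=1}^n\operatorname{sign}(y_i)F_b(x_i)\le-c\sqrt{np}$$
with probability at least $1-Ce^{-cp}$.

Lemma 5 and (23) now give
$$m_n\le n/2-c\sqrt{np}+n\zeta+p+1.$$
For $n/p$ large enough this is at most $n/2-\frac c2\sqrt{np}$. The derivative of $\mu/(1+\mu)$ is at least 4/9 on $[0,1/2]$, so the lower bound in (11) follows. ∎
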